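\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}
\newcommand{\mc}{\mathcal}
\newcommand{\mb}{\mathbb}
\newcommand{\eps}{\varepsilon}
\newcommand{\sT}{\mathsf T}
\newcommand{\sN}{\mathsf N}
\newcommand{\Isp}{I^{\mathrm{spec}}_\beta}

\title{The tomographic rate function of the pretty good measurement\\ depends on the prior}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For state tomography with a power-weighted pretty good measurement (PGM), all unitarily invariant priors of full support give the same rate function, a reverse sandwiched R\'enyi divergence. We show that this is unstable. After an arbitrarily small random smooth perturbation of the Hilbert--Schmidt prior, the PGM almost surely satisfies a large deviation principle whose rate function is the \emph{classical} R\'enyi divergence between the two spectra. Errors in the eigenvectors then have no exponential cost. We also determine the resulting trace-distance sample complexity of the ordinary PGM, up to universal constants. For priors near the Hilbert--Schmidt measure whose densities are within $e^{-\omega(k)}$ of polynomials of degree $k$, its worst-case value is $\eps^{-2}\bigl(d^2+L+L^2/\omega(L/\eps)\bigr)$, where $e^{-L}$ is the failure probability. The last term is needed even when the unknown state is drawn from the prior. Thus the PGM built from the correct prior can need an unbounded factor more copies than the PGM built from an incorrect, invariant one.
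\end{abstract}

\tableofcontents

\section{Introduction}

In quantum state tomography one measures $n$ copies of an unknown state $\rho$ on $\mb C^d$ and reports an estimate $\sigma$. A general recipe for the measurement is to choose a prior on states and use the pretty good measurement (PGM) of the ensemble $\{\sigma^{\otimes n}\}$. With the Hilbert--Schmidt prior $\mu$, this recipe reaches trace distance $\eps$ with failure probability $\delta$ from $O((d^2+\log\frac1\delta)/\eps^2)$ copies, which is optimal \cite{PSTW}.

A finer measure of performance is the rate function $I(\sigma\|\rho)$: the probability of an estimate near $\sigma$ is $e^{-nI(\sigma\|\rho)+o(n)}$. Grootveld, Maloney, Pollack and Wu \cite[Theorem 5.1]{GMPW} computed it for the power-weighted PGM, which uses $(\sigma^\beta)^{\otimes n}$ in place of $\sigma^{\otimes n}$. For every unitarily invariant prior of full support they found
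\[
 I_{\beta,\beta}(\sigma\|\rho)=-(1+\beta)\log\Tr\bigl(\sigma^{\beta/2}\rho\,\sigma^{\beta/2}\bigr)^{1/(1+\beta)} .
\]
At $\beta=1$ this is $-\log F(\sigma,\rho)$, where $F$ is the squared fidelity.

The prior does not appear in this formula, and one would not expect it to. For commuting states the PGM samples from the Bayesian posterior, so multiplying the prior by a function with values in $[\frac12,\frac32]$ changes each probability by a factor of at most $3$. Actual prior knowledge about a state is, however, rarely unitarily invariant. This leads to the following question.
\begin{itemize}
\item[] \textit{Does the pretty good measurement still forget its prior, at the level of the rate function, when the prior is not unitarily invariant?}
\end{itemize}

We show that it does not, even for smooth priors arbitrarily close to $\mu$. Consider priors proportional to $w\,d\mu$, and take for $w$ a random Fourier series,
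\begin{equation}\label{eq:random}
 w(\sigma)=1+\kappa\sum_{Y\in\mb L}a_Y\bigl(\zeta_Y\cos\Tr Y\sigma+\zeta'_Y\sin\Tr Y\sigma\bigr).
\end{equation}
Here $\mb L$ is the lattice of Hermitian matrices with entries in $\mb Z[i]$. The amplitude $\kappa$ is uniform on $[0,1]$, the $\zeta_Y,\zeta'_Y$ are uniform on $[-1,1]$, and all are independent. The deterministic coefficients satisfy
\begin{equation}\label{eq:coeff}
 \sum_Ya_Y\le\tfrac1{16},\qquad a_Y\ge c\,e^{-\|Y\|^\alpha}\quad\text{for some }c>0,\ 0<\alpha<1 .
\end{equation}
For example, $a_Y=c\,e^{-\sqrt{\|Y\|}}$ gives a $C^\infty$ function $w$, which tends to $1$ with all its derivatives as $c\to0$.

\begin{theorem}[Rate function for a random smooth prior]\label{thm:rate}
Fix $d\ge2$ and $\beta>0$. For almost every $w$ in \eqref{eq:random}, the following holds for all full-rank $\rho$. The estimate of the $\beta$-weighted PGM with prior proportional to $w\,d\mu$ satisfies a large deviation principle with rate function
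\[
 \Isp(\sigma\|\rho)=-(1+\beta)\log\sum_{i=1}^d\bigl(r_ix_i^\beta\bigr)^{1/(1+\beta)},
\]
where $r$ and $x$ are the spectra of $\rho$ and $\sigma$ in decreasing order.
\end{theorem}

This is the classical R\'enyi divergence of order $\beta/(1+\beta)$ between $x$ and $r$. It vanishes on the whole unitary orbit of $\rho$. Although $I_{\beta,\beta}$ converges to Keyl's optimal covariant rate as $\beta\to\infty$ \cite{GMPW,GMPWopt}, no finite $\beta$ protects the eigenvectors. A lower bound such as \eqref{eq:coeff} is needed: for real-analytic $w$ and $\beta=1$, the rate $-\log F$ survives near $\rho$ (Proposition~\ref{prop:analytic}).

Our second result converts the regularity of the prior into a number of copies.

\begin{definition}[Regularity classes]\label{def:class}
A \emph{modulus} is a nondecreasing function $\omega:[1,\infty)\to[4,\infty)$ such that $\omega(k)/k$ is nonincreasing. The class $\mc W_\omega$ consists of the measurable real functions $w$ on states such that $\|w-1\|_\infty\le\frac1{100}$ and, for every real $k\ge1$, some polynomial $p$ of degree at most $k$ in the entries of $\sigma$ has $\|w-p\|_\infty\le e^{-\omega(k)}$.

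Let $N_\omega(\eps,\delta)$ be the least $n_0$ such that, for all $n\ge n_0$, $w\in\mc W_\omega$ and $\rho$, the ordinary PGM ($\beta=1$) with prior proportional to $w\,d\mu$ has $\mb P\bigl[\frac12\|\sigma-\rho\|_1\ge\eps\bigr]\le\delta$.
\end{definition}

\begin{theorem}[Sample complexity]\label{thm:sample}
There are universal constants $c_0,\eps_0,\delta_0>0$ such that for every $d\ge2$, modulus $\omega$, $0<\eps\le\eps_0$ and $0<\delta\le\delta_0$, with $L=\log\frac1\delta$,
\[
 \frac{c_0}{\eps^2}\Bigl(d^2+L+\frac{L^2}{\omega(L/\eps)}\Bigr)\le N_\omega(\eps,\delta)\le
 \Bigl\lceil\frac{400}{\eps^2}\Bigl(d^2+L+\frac{L^2}{\omega(L/\eps)}\Bigr)\Bigr\rceil .
\]
When the third term exceeds a universal multiple of $d^2+L$, the lower bound holds even for the failure probability averaged over $\rho$ drawn from the prior.
\end{theorem}

The usual smoothness classes give the following values of the third term.
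\begin{center}
\begin{tabular}{lll}
\toprule
regularity of $w$ & order of $\omega(k)$ & order of $L^2/\omega(L/\eps)$\\
\midrule
bounded & $1$ & $L^2$\\
H\"older or $C^r$ & $\log k$ & $L^2/\log(L/\eps)$\\
Gevrey of order $s>1$ & $k^{1/s}$ & $\eps^{1/s}L^{2-1/s}$\\
analytic & $k$ & $\eps L$\\
\bottomrule
\end{tabular}
\end{center}
Thus all priors within one percent of $\mu$ give sample-optimal protocols as long as $L=O(d)$, and no longer. At fixed $d$ and $\eps$, a class $\mc W_\omega$ has the optimal dependence on $\delta$ if and only if $\omega$ grows linearly. For every other class, the ratio of $N_\omega$ to the sample complexity of the invariant PGM is unbounded as $\delta\to0$, already for one qubit. Note that Theorem~\ref{thm:rate} concerns one prior, fixed for all $n$, whereas the worst prior in Theorem~\ref{thm:sample} may depend on $\eps$ and $\delta$.

Both theorems come from the normalization in the PGM. An oscillation of $w$ with frequency $k$ contributes to the average operator a term which rotates all $n$ copies by an angle of order $k/n$. The inverse square root contains every power of this term. A rotation by a fixed angle takes about $n/k$ steps, and each step multiplies the amplitude by about $e^{-\omega(k)}$. The total cost is subexponential if $\omega(k)/k\to0$.

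The paper is organized as follows. Section~\ref{sec:prelim} fixes notation, and Section~\ref{sec:pgm} describes the PGM in Schur blocks and on the symmetric subspace. Section~\ref{sec:rate} proves Theorem~\ref{thm:rate}; its main steps are Lemma~\ref{lem:rotation} and Proposition~\ref{prop:overlap}. Section~\ref{sec:sample}, which is independent of Section~\ref{sec:rate}, proves Theorem~\ref{thm:sample}.

\subsection{Related Work}

Keyl \cite{Keyl} computed the rate function of the highest-weight protocol, and \cite{GMPWopt} proved it optimal among consistent covariant protocols. PGM tomography of mixed states goes back to Haah, Harrow, Ji, Wu and Yu \cite{Haah}. Pelecanos, Spilecki, Tang and Wright \cite{PSTW} related the Hilbert--Schmidt PGM to pure-state tomography of a random purification, and Lemma~\ref{lem:purify} is a weighted form of their observation. These papers and \cite{GMPW} treat covariant protocols.

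For arbitrary priors, the PGM is within a factor of two of optimal in discrimination error \cite{BK} and in mean squared error \cite{MLW}. Variants of it underlie the dimension-free shadow tomography protocols of Jeronimo, Huang and Liu \cite{JHL} and of Grewal, Pelecanos, Spilecki, Tang and Wright \cite{GPSTW}. The closest negative result is in \cite[Section 2]{GPSTW}: there are families of states and priors for which the error probability of the PGM decays only polynomially in $n$. So it was known that exponential tails can fail. We show that they fail for typical smooth perturbations of the standard tomographic ensemble, and we find the rate function that remains. Theorem~\ref{thm:sample} also shows that polynomial tails cannot occur near that ensemble, and that analytic priors there have Gaussian tails.

The exponents in the table have counterparts in complex geometry. Christ showed that the Bergman kernel of the $n$th power of a positive line bundle with a smooth metric decays off the diagonal faster than $e^{-A\sqrt{n\log n}}$ for every $A$, and that this is sharp \cite{Christ03,Christ13a}. In a symmetric setting he showed that exponential decay forces analyticity \cite{Christ13b}. Hezari and Xu \cite{HX} proved upper bounds with exponent $n^{s/(2s-1)}$ for Gevrey metrics. Deleporte \cite{Deleporte} proved stretched-exponential bounds for eigenfunctions of Toeplitz operators with rough symbols. In our problem the geometry is fixed and only a bounded weight varies, the states are mixed, and the constants must be uniform in $d$ and $\eps$. We use three classical ideas: conjugation by an exponential weight \cite{CT}, an Egorov-type propagation argument, and Cartan's estimate for small values of holomorphic functions \cite{Levin}.

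\section{Preliminaries}\label{sec:prelim}

Let $\mc D_d$ be the set of states on $\mb C^d$. For a unit vector $v\in\mb C^d\otimes\mb C^d$, let $\Gamma(v)$ be its reduced state on the first factor. The Hilbert--Schmidt measure $\mu$ is normalized Lebesgue measure on $\mc D_d$, and it is also the law of $\Gamma(v)$ for uniformly random $v$ \cite{ZS}. We write $\|\cdot\|$ for the operator or Hilbert space norm, $\|\cdot\|_p$ for Schatten norms and $\|f\|_\infty$ for the supremum of $|f|$. Logarithms are natural and $H$ is the Shannon entropy.

Probability measures $\mb P_n$ on $\mc D_d$ satisfy a large deviation principle (LDP) with rate function $I$ if $\limsup\frac1n\log\mb P_n(F)\le-\inf_FI$ for closed $F$ and $\liminf\frac1n\log\mb P_n(O)\ge-\inf_OI$ for open $O$.

\subsection{Schur--Weyl duality}

We use the following standard facts; see \cite[Section 2.2]{GMPW}. The space $(\mb C^d)^{\otimes n}$ is the direct sum of the spaces $\mc P_\lambda\otimes\mc Q_\lambda$ over the partitions $\lambda$ of $n$ with at most $d$ rows. The operator $A^{\otimes n}$ acts on a summand as $\mathbf 1\otimes q_\lambda(A)$, and $s_\lambda(A)=\Tr q_\lambda(A)$. Put $\bar\lambda=\lambda/n$ and $x^\lambda=\prod_ix_i^{\lambda_i}$. For $n\ge2$ and a constant $C=C(d)$, there are at most $n^C$ partitions, and
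\begin{equation}\label{eq:dims}
 \dim\mc Q_\lambda\le n^C,\qquad n^{-C}e^{nH(\bar\lambda)}\le\dim\mc P_\lambda\le e^{nH(\bar\lambda)},\qquad x^\lambda\le s_\lambda(A)\le n^Cx^\lambda ,
\end{equation}
where $A\ge0$ has decreasing spectrum $x$. The unit highest-weight vector $\phi_\lambda\in\mc Q_\lambda$ satisfies
\begin{equation}\label{eq:hw}
 q_\lambda(\diag x)\phi_\lambda=x^\lambda\phi_\lambda,\qquad
 \langle\phi_\lambda|q_\lambda(A)|\phi_\lambda\rangle=\prod_{k=1}^d\Delta_k(A)^{\lambda_k-\lambda_{k+1}}
\end{equation}
for every matrix $A$. Here $\Delta_k$ is the $k$th leading principal minor and $\lambda_{d+1}=0$. Keyl's measurement on $\mc Q_\lambda$ is the POVM
\[
 E_\lambda(B)=\dim\mc Q_\lambda\int_{\{U:\,U\diag(\bar\lambda)U^\dagger\in B\}}q_\lambda(U)|\phi_\lambda\rangle\langle\phi_\lambda|q_\lambda(U)^\dagger\,dU,\qquad B\subseteq\mc D_d ,
\]
where $dU$ is Haar measure.

\section{Pretty good measurements with a weighted prior}\label{sec:pgm}

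A \emph{weight} is a measurable function $w:\mc D_d\to[\frac12,\frac32]$. The $\beta$-weighted PGM with prior proportional to $w\,d\mu$ is
\[
 \Omega^{-1/2}(\sigma^\beta)^{\otimes n}\,\Omega^{-1/2}\,w(\sigma)\,d\mu(\sigma),\qquad \Omega=\int(\sigma^\beta)^{\otimes n}w(\sigma)\,d\mu(\sigma).
\]
The normalization of the prior cancels. We denote the law of the outcome on $\rho^{\otimes n}$ by $\mb P^w_{\rho,n}$. On $\mc Q_\lambda$, define
\[
 Z_\lambda=\int s_\lambda(\sigma^\beta)\,d\mu,\qquad M_\lambda(d\sigma)=\frac{\dim\mc Q_\lambda}{Z_\lambda}q_\lambda(\sigma^\beta)\,d\mu(\sigma),\qquad T_\lambda(f)=\int f\,dM_\lambda .
\]
By Schur's lemma $M_\lambda$ is a POVM, so $\|T_\lambda(f)\|\le\|f\|_\infty$ for complex $f$. The $\lambda$-block of $\Omega$ is $(Z_\lambda/\dim\mc Q_\lambda)\,T_\lambda(w)$. Hence
\begin{equation}\label{eq:law}
 \mb P^w_{\rho,n}(A)=\sum_\lambda\dim\mc P_\lambda\,\Tr\bigl[q_\lambda(\rho)\,T_\lambda(w)^{-1/2}\,T_\lambda(w\mathbf 1_A)\,T_\lambda(w)^{-1/2}\bigr].
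\end{equation}
The invariance of $\mu$ gives, for unitary $U$,
\begin{equation}\label{eq:cov}
 q_\lambda(U)^{-1}T_\lambda(f)\,q_\lambda(U)=T_\lambda\bigl(\sigma\mapsto f(U\sigma U^{-1})\bigr).
\end{equation}
For $n\ge2$ and a constant $C=C(d,\beta)$ we also have
\begin{equation}\label{eq:Z}
 n^{-C}e^{-n\beta H(\bar\lambda)}\le Z_\lambda\le n^Ce^{-n\beta H(\bar\lambda)} .
\end{equation}
The upper bound follows from \eqref{eq:dims} and $x^\lambda\le\bar\lambda^\lambda$. For the lower bound, integrate over $(1-\frac1n)\diag\bar\lambda+\frac1n\mc D_d$. This set has measure $n^{-(d^2-1)}$, and its elements have eigenvalues $x_i\ge(1-\frac1n)\bar\lambda_i$.

\subsection{Purification}

In this subsection $\beta=1$. Put $D=d^2$ and $m=n+D$. For a bounded function $f$ on the unit sphere of $\mb C^D$, define an operator on $\mathrm{Sym}^n(\mb C^D)$ by
\[
 \sT(f)=\binom{m-1}{n}\int f(v)\,|v\rangle\langle v|^{\otimes n}\,dv .
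\]
Then $\sT(1)=\mathbf 1$. A function on $\mc D_d$ is regarded as a function on the sphere through $\Gamma$.

\begin{lemma}[Purified PGM]\label{lem:purify}
If $\Gamma(\psi)=\rho$ and $\Psi=\psi^{\otimes n}$, then
\[
 \mb P^w_{\rho,n}(A)=\langle\Psi|\sT(w)^{-1/2}\,\sT(w\mathbf 1_A)\,\sT(w)^{-1/2}|\Psi\rangle .
\]
\end{lemma}
\begin{proof}
We have $\mathrm{Sym}^n(\mb C^d\otimes\mb C^d)=\bigoplus_\lambda\mc Q_\lambda\otimes\mc Q_\lambda$. Tracing the second factor out of the $\lambda$-block of $|v\rangle\langle v|^{\otimes n}$ gives $\dim\mc P_\lambda\,q_\lambda(\Gamma(v))$. If $f$ depends only on $\Gamma(v)$, then $\sT(f)$ commutes with all $(\mathbf 1\otimes U)^{\otimes n}$, so $\sT(f)=\bigoplus_\lambda t_\lambda(f)\otimes\mathbf 1$. Taking the partial trace shows that $t_\lambda(f)$ is a multiple of $T_\lambda(f)$, with a factor independent of $f$. The case $f=1$ shows that the factor is $1$. Now compare with \eqref{eq:law}.
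\end{proof}

We also need a standard Gaussian integral.

\begin{lemma}[Tensor powers]\label{lem:power}
If $g\in\mathrm{GL}(D)$ and the Hermitian part of $g^{-1}$ is positive definite, then
\[
 \sT\bigl(\langle v|g^{-1}|v\rangle^{-m}\bigr)=\det(g)\,g^{\otimes n} .
\]
\end{lemma}
\begin{proof}
For $g>0$, consider $\int_{\mb C^D}|z\rangle\langle z|^{\otimes n}e^{-\langle z|g^{-1}|z\rangle}dz$. Polar coordinates show that it is a constant multiple of the left side. The substitution $z=g^{1/2}z'$ shows that it is a constant multiple of the right side. The two sides agree at $g=\mathbf 1$, and hence for all $g>0$. Both are holomorphic in $g^{-1}$ on the stated convex domain.
\end{proof}

\section{Rate functions for non-invariant priors}\label{sec:rate}

In this section, constants $c,C>0$ may depend on all the fixed data, but not on $n$. The upper bound in Theorem~\ref{thm:rate} holds for every weight.

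\begin{lemma}[Spectral upper bound]\label{lem:spectral}
For every weight $w$ and $n\ge2$, the density of $\mb P^w_{\rho,n}$ with respect to $\mu$ is at most $n^Ce^{-n\Isp(\sigma\|\rho)}$.
\end{lemma}
\begin{proof}
Since $\|T_\lambda(w)^{-1}\|\le2$, \eqref{eq:law} bounds the density by $3\sum_\lambda\dim\mc P_\lambda\dim\mc Q_\lambda\,s_\lambda(\rho)s_\lambda(\sigma^\beta)/Z_\lambda$. Apply \eqref{eq:dims}, \eqref{eq:Z} and the Gibbs inequality
\begin{equation}\label{eq:gibbs}
 (1+\beta)H(y)+\sum_iy_i\log(r_ix_i^\beta)\le-\Isp(\sigma\|\rho),
\end{equation}
which holds for all probability vectors $y$, with equality when $y_i\propto(r_ix_i^\beta)^{1/(1+\beta)}$.
\end{proof}

\subsection{Rotations generated by the prior}

For the lower bound we work in a single Schur block. Until the proof of Theorem~\ref{thm:rate}, fix a probability vector $y_1>\dots>y_d>0$ and partitions $\lambda=\lambda^{(n)}$ with $\bar\lambda\to y$. For Hermitian $Y$, put $\ell_Y(\sigma)=\Tr Y\sigma$, and define a Hermitian operator $J(Y)$ on $\mc Q_\lambda$ by $q_\lambda(e^{sY})=e^{snJ(Y)}$. Set $A=e^{sY}$ in \eqref{eq:hw} and differentiate the logarithm twice at $s=0$. This gives the mean and variance of $J(Y)$ in $\phi_\lambda$, and hence, for unitary $U$,
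\begin{equation}\label{eq:var}
 \bigl\|\bigl(J(Y)-\ell_Y(U\diag(\bar\lambda)U^\dagger)\bigr)q_\lambda(U)\phi_\lambda\bigr\|\le C\|Y\|/\sqrt n .
\end{equation}

Each of the POVMs $M_\lambda$ and $E_\lambda$ has a Naimark isometry $V$ into a space of vector-valued functions of the outcome, such that the integral of $f$ against the POVM is $V^\dagger fV$. The next lemma says that both POVMs measure $J(Y)$ accurately on every input.

\begin{lemma}[Uniform noise bound]\label{lem:noise}
For either POVM, the operator $R(Y)=\ell_YV-VJ(Y)$ satisfies $\|R(Y)\|\le C\|Y\|\sqrt{\log n/n}$.
\end{lemma}
\begin{proof}
First take the input $\phi_\lambda$. Write $\sigma=U\diag(x)U^\dagger$ with $x$ decreasing and positive. For $k<d$ put $u_k=|\Delta_k(U)|^2$ and $\gamma_k=1-(x_{k+1}/x_k)^\beta$. By the Cauchy--Binet formula,
\[
 \Delta_k(\sigma^\beta)=\sum_{|S|=k}|\det U_{[k],S}|^2\prod_{i\in S}x_i^\beta\le(x_1\cdots x_k)^\beta\,e^{-\gamma_k(1-u_k)} .
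\]
For large $n$ we have $\lambda_k-\lambda_{k+1}\ge cn$. By \eqref{eq:hw} and \eqref{eq:Z}, the $\mu$-density of the outcome of $M_\lambda$ is therefore at most
\[
 n^C\exp\Bigl(-n\beta\sum_i\bar\lambda_i\log\frac{\bar\lambda_i}{x_i}-cn\sum_{k<d}\gamma_k(1-u_k)\Bigr).
\]
Let $\Pi_k$ project onto the first $k$ coordinates. The number $u_k$ is the product of the squared cosines of the principal angles between $\Pi_k$ and $U\Pi_kU^\dagger$, so $\|U\Pi_kU^\dagger-\Pi_k\|_2^2\le2k(1-u_k)$. Moreover,
\[
 \sigma-\diag x=\sum_{k<d}(x_k-x_{k+1})(U\Pi_kU^\dagger-\Pi_k),\qquad \gamma_k\ge\min(1,\beta)(x_k-x_{k+1}).
\]
With Pinsker's inequality, these bound the density by $n^C\exp(-cn\|\sigma-\diag\bar\lambda\|_2^2)$. For $E_\lambda$ the Haar density of $U$ is $\dim\mc Q_\lambda\prod_{k<d}u_k^{\lambda_k-\lambda_{k+1}}$, and the same argument applies with $x=\bar\lambda$ and $\gamma_k=1$. In both cases
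\begin{equation}\label{eq:mse}
 \mb E\|\sigma-\diag\bar\lambda\|_2^2\le C\log n/n .
\end{equation}

Now let $(Y_a)$ be an orthonormal basis of the Hermitian matrices. The operator $\sum_aR(Y_a)^\dagger R(Y_a)$ does not depend on the basis. By covariance, conjugating it by $q_\lambda(U)$ replaces $Y_a$ by $UY_aU^\dagger$. It is therefore a scalar, by Schur's lemma. Evaluating it on $\phi_\lambda$ with \eqref{eq:var} and \eqref{eq:mse} shows that the scalar is at most $C\log n/n$.
\end{proof}

The Hamiltonian $J(X)$ produces the rotation $q_\lambda(e^{iX})$ in time $n$. A rapidly oscillating function of size $1$ produces nearly the same motion in time $o(n)$.

\begin{lemma}[Fast rotation]\label{lem:rotation}
Let $X_n\to X_\infty$ be Hermitian matrices, let $U_0$ be unitary, and put
\[
 K=n^{1/3},\quad \xi=q_\lambda(U_0)\phi_\lambda,\quad \sigma_0=U_0\diag(\bar\lambda)U_0^\dagger,\quad f(\sigma)=\sin\bigl(K\Tr X_n(\sigma-\sigma_0)\bigr).
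\]
Then the outcome of $E_\lambda$ on $e^{i(n/K)T_\lambda(f)}\xi$ converges in probability to $e^{iX_\infty}U_0\diag(y)U_0^\dagger e^{-iX_\infty}$.
\end{lemma}
\begin{proof}
Write $X=X_n$, $x_0=\Tr X\sigma_0$ and $G=T_\lambda(f)/K-J(X)$. By \eqref{eq:cov}, $T_\lambda(f)$ commutes with $J(X)$. Hence
\[
 e^{i(n/K)T_\lambda(f)}\xi=q_\lambda(e^{iX})\,\xi_1,\qquad\text{where }\xi_s=e^{isnG}\xi ,
\]
and $\|(J(X)-x_0)\xi_s\|$ does not depend on $s$. By \eqref{eq:var} it is $O(n^{-1/2})$.

Fix a Hermitian $Y$ and put $Y'=i[X,Y]$. Differentiating \eqref{eq:cov} along $U=e^{isY}$ gives
\[
 in[T_\lambda(f),J(Y)]=K\,T_\lambda\bigl(\cos(K(\ell_X-x_0))\,\ell_{Y'}\bigr).
\]
Also $in[J(X),J(Y)]=J(Y')$. In terms of the isometry $V$ of $M_\lambda$,
\[
 in[G,J(Y)]=V^\dagger\bigl(\cos(K(\ell_X-x_0))-1\bigr)\ell_{Y'}V+V^\dagger R(Y').
\]
Now use $|\cos z-1|\le|z|$ and $(\ell_X-x_0)V=R(X)+V(J(X)-x_0)$. Lemma~\ref{lem:noise} gives $\|n[G,J(Y)]\xi_s\|\le CK\sqrt{\log n/n}$, uniformly in $s$. Integrating the derivative of $e^{-isnG}J(Y)e^{isnG}\xi$ over $[0,1]$, we obtain
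\[
 \|(J(Y)-\Tr Y\sigma_0)\xi_1\|\le\|(J(Y)-\Tr Y\sigma_0)\xi\|+CK\sqrt{\log n/n}\longrightarrow0 .
\]
By Lemma~\ref{lem:noise} for $E_\lambda$, the outcome $\sigma$ on $\xi_1$ has $\mb E|\Tr Y(\sigma-\sigma_0)|^2\to0$ for every $Y$. The covariance of $E_\lambda$ finishes the proof.
\end{proof}

\subsection{Random smooth priors}

We now show that $T_\lambda(w)^{-1/2}$ connects any two eigenbases at subexponential cost.

\begin{proposition}[Subexponential overlap]\label{prop:overlap}
Let $U_0,U_1$ be unitary, let $\xi=q_\lambda(U_0)\phi_\lambda$, and let $B$ be an open neighborhood of $U_1\diag(y)U_1^\dagger$. For almost every $w$ in \eqref{eq:random},
\[
 \langle\xi|T_\lambda(w)^{-1/2}E_\lambda(B)\,T_\lambda(w)^{-1/2}|\xi\rangle\ge e^{-o(n)} .
\]
\end{proposition}
\begin{proof}
Choose $X_\infty$ with $e^{iX_\infty}U_0=U_1$. Let $Y=Y_n\in\mb L$ be a lattice point nearest to $KX_\infty$, and apply Lemma~\ref{lem:rotation} with $X_n=Y/K$. Write $T=T_\lambda(f)$, $\tau=n/K$, $a=a_Y$ and $\xi'=E_\lambda(B)e^{i\tau T}\xi$. Then $\|\xi'\|\le1$, and for large $n$,
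\begin{equation}\label{eq:xi}
 |\langle\xi'|e^{i\tau T}|\xi\rangle|\ge\tfrac12,\qquad |\langle\xi'|\chi\rangle|^2\le\langle\chi|E_\lambda(B)|\chi\rangle\quad\text{for all }\chi .
\end{equation}

\emph{A single frequency.} Let $A=\max_{|z|\le1}|\langle\xi'|(\mathbf 1+zaT)^{-1/2}|\xi\rangle|$. Since $\bigl|\binom{-1/2}{p}\bigr|\ge2^{-p}$, Cauchy's estimate gives $|\langle\xi'|T^p|\xi\rangle|\le A(2/a)^p$. For $P=\lceil6\tau\rceil$ we have $\sum_{p>P}\tau^p/p!\le2^{-P}\le\frac14$. Expanding the exponential in \eqref{eq:xi} therefore gives $\frac14\le A(2/a)^Pe^\tau$. By \eqref{eq:coeff}, $\log(2/a)\le CK^\alpha$. Consequently
\begin{equation}\label{eq:A}
 A/\sqrt2\ge e^{-\ell_n},\qquad \ell_n=Cn^{1-(1-\alpha)/3}.
\end{equation}

\emph{The other frequencies.} Let $b$ be the sum in \eqref{eq:random} without the factor $\kappa$ and without the term indexed by $Y$. Condition on $b$, and for $z\in\mb C^3$ define
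\[
 w_z=1+z_0b+a(z_1\cos\ell_Y+z_2\sin\ell_Y),\qquad \Phi(z)=2^{-1/2}\langle\xi'|T_\lambda(w_z)^{-1/2}|\xi\rangle ,
\]
using the binomial series. If all $|z_j|<4$, then $\|w_z-1\|_\infty\le8\sum_{Y'}a_{Y'}\le\frac12$. So $\Phi$ is holomorphic on this polydisc, and $|\Phi|\le1$ there. Since $f=\cos\varphi\,\sin\ell_Y-\sin\varphi\,\cos\ell_Y$ with $\varphi=\Tr Y\sigma_0$, \eqref{eq:A} shows that $|\Phi|\ge e^{-\ell_n}$ at some point of the closed unit polydisc.

Apply Lemma~\ref{lem:cartan} with $s=\log^2n$. It gives $|\Phi|\ge e^{-\ell_n\log^6n}$ on $[-1,1]^3$, except on a set of volume at most $Ce^{-c\log^2n}$. The actual weight is $w_z$ at $z=(\kappa,\kappa\zeta_Y,\kappa\zeta'_Y)$. This point is independent of $b$, and its density is at most $1/(4z_0^2)$. It lies in the exceptional set with probability at most $n^{-2}+Cn^4e^{-c\log^2n}$, where the first term accounts for $\kappa<n^{-2}$. These probabilities are summable, and $\ell_n\log^6n=o(n)$. The Borel--Cantelli lemma and \eqref{eq:xi} complete the proof.
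\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rate}]
Lemma~\ref{lem:spectral} gives the bound for closed sets. For open sets, let $\mc S$ be a countable dense set of states with distinct positive eigenvalues. To each pair $\rho=U_0\diag(r)U_0^\dagger$ and $\sigma=U_1\diag(x)U_1^\dagger$ in $\mc S$, associate the maximizer $y$ in \eqref{eq:gibbs}, which is positive and strictly decreasing, and a sequence $\bar\lambda\to y$. Almost surely, Proposition~\ref{prop:overlap} holds for all these pairs and for all balls $B$ of rational radius around $U_1\diag(y)U_1^\dagger$. Fix such a $w$.

Let $\rho,\sigma\in\mc S$, and let $O\ni\sigma$ be open. Eigenprojections are continuous at a matrix with distinct eigenvalues. So there are such a ball $B$ and a neighborhood $\mc N$ of $x$ for which $U\diag(\bar\lambda)U^\dagger\in B$ and $x'\in\mc N$ imply $U\diag(x')U^\dagger\in O$. Let $\nu$ be the law of the ordered spectrum under $\mu$; it has full support. By \eqref{eq:hw}, $q_\lambda(\diag(x')^\beta)\ge(x')^{\beta\lambda}|\phi_\lambda\rangle\langle\phi_\lambda|$, and so
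\[
 M_\lambda(O)\ge\frac1{Z_\lambda}\Bigl(\int_{\mc N}(x')^{\beta\lambda}\,d\nu(x')\Bigr)E_\lambda(B)\ge e^{-o(n)}\frac{x^{\beta\lambda}}{Z_\lambda}E_\lambda(B).
\]
Likewise $q_\lambda(\rho)\ge r^\lambda|\xi\rangle\langle\xi|$. Keep only the block $\lambda$ in \eqref{eq:law} and use $w\ge\frac12$. Proposition~\ref{prop:overlap} then gives
\[
 \mb P^w_{\rho,n}(O)\ge e^{-o(n)}\,\frac{\dim\mc P_\lambda\;r^\lambda x^{\beta\lambda}}{Z_\lambda}=e^{-n\Isp(\sigma\|\rho)-o(n)},
\]
by \eqref{eq:dims}, \eqref{eq:Z} and equality in \eqref{eq:gibbs}. The function $\Isp$ is jointly continuous, so this proves the lower bound for $\rho\in\mc S$.

Finally, let $\rho$ be any full-rank state and let $0<\eta<1$. Every $\rho'\in\mc S$ close enough to $\rho$ satisfies $\rho\ge(1-\eta)\rho'$, and hence $\mb P^w_{\rho,n}\ge(1-\eta)^n\,\mb P^w_{\rho',n}$. Let $\rho'\to\rho$ and $\eta\to0$.
\end{proof}

\subsection{Analytic priors}

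For analytic weights, the classical insensitivity to the prior holds near the true state.

\begin{proposition}[Local stability]\label{prop:analytic}
Let $\beta=1$, and let the weight $w$ extend holomorphically to a neighborhood of $\mc D_d$ in the complex matrices of trace one. Every full-rank $\rho$ has a neighborhood $O$ such that, for all $n$ and all measurable $A\subseteq O$,
\[
 \tfrac1{13}\,\mb P^1_{\rho,n}(A)\le\mb P^w_{\rho,n}(A)\le4\,\mb P^1_{\rho,n}(A).
\]
In particular the rate on $O$ is $-\log F(\sigma,\rho)$, as for the invariant prior.
\end{proposition}
\begin{proof}
The identity \eqref{eq:cov} with $f=w$ continues analytically to all $U$ in a neighborhood of $\mathbf 1$ in $\mathrm{GL}(d)$ which does not depend on $\lambda$. Shrink this neighborhood so that $|w(U\sigma U^{-1})-1|\le0.6$ on $\mc D_d$. For $h$ near $\mathbf 1$, the binomial series then shows that $S=q_\lambda(h)T_\lambda(w)^{-1/2}q_\lambda(h)^{-1}$ satisfies $\|S-\mathbf 1\|\le0.4^{-1/2}-1<0.6$.

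For $\sigma$ near $\rho$, the positive solution $h$ of $h^2\rho h^2=\sigma$ is near $\mathbf 1$. With $Q=q_\lambda(h\rho h)$ we have
\[
 \Tr\bigl[q_\lambda(\rho)T_\lambda(w)^{-1/2}q_\lambda(\sigma)T_\lambda(w)^{-1/2}\bigr]=\|Q^{1/2}SQ^{1/2}\|_2^2,\qquad \Tr[q_\lambda(\rho)q_\lambda(\sigma)]=\|Q\|_2^2 .
\]
H\"older's inequality gives $\|Q^{1/2}(S-\mathbf 1)Q^{1/2}\|_2\le0.6\|Q\|_2$. The ratio of the two traces thus lies in $[0.4^2,1.6^2]$. Multiply by $w(\sigma)$ and use \eqref{eq:law}.
\end{proof}

\section{Sample complexity under trace distance}\label{sec:sample}

In this section we prove Theorem~\ref{thm:sample}. Throughout, $\beta=1$, $D=d^2$, $m=n+D$, and
\[
 L=\log\frac1\delta,\qquad K=\frac L\eps,\qquad \Lambda=\frac{L^2}{\omega(K)} .
\]
For the upper bound, we control how many copies $\sT(w)^{-1/2}$ can move out of a purification of $\rho$. For the lower bound, we choose $w$ so that $\sT(w)^{-1/2}$ is exactly a superposition of rotations.

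\subsection{Upper bound}

Fix a purification $\psi$ of $\rho$. Put $\Psi=\psi^{\otimes n}$, $Q=\mathbf 1-|\psi\rangle\langle\psi|$ and $u(v)=\langle v|Q|v\rangle$. Then $\frac12\|\Gamma(v)-\rho\|_1\le\sqrt{u(v)}$. Let $\sN=D-1+\sum_{j=1}^nQ_j$, where $Q_j$ acts on the $j$th copy. Lemma~\ref{lem:power} with $g^{-1}=\mathbf 1-xQ$ gives
\begin{equation}\label{eq:mgf}
 \sT\bigl((1-xu)^{-m}\bigr)=(1-x)^{-\sN}\quad(x<1),\qquad\text{and hence}\qquad \sT(e^{xmu})\le e^{(x+x^2)\sN}\quad(0\le x\le\tfrac12).
\end{equation}
Let $R=n\eps^2/2$, and let $\Pi$ be the spectral projection of $\sN$ onto $[0,R]$.

\begin{lemma}[Weighted estimates]\label{lem:weighted}
Let $0\le t\le\frac18$ and $h=e^{t\sN}$.
\begin{enumerate}
\item For bounded $f$, $\ \|h\sT(f)h^{-1}\Pi\|\le e^{3nt^2\eps^2}\|f\|_\infty$.
\item If $p$ is a polynomial of degree at most $k$ in the entries of $|v\rangle\langle v|$ and $6kt\le n\eps$, then $\|h\sT(p)h^{-1}\Pi\|\le e^{3kt\eps}\|p\|_\infty$.
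\end{enumerate}
\end{lemma}
\begin{proof}
Let $\xi=\Pi\xi$ and $\xi'$ be unit vectors.

(1) Put $x=e^{2t}-1\le\frac12$ and $F=(1+xu)^m\le e^{xmu}$. The Cauchy--Schwarz inequality gives
\[
 |\langle h\xi'|\sT(f)|h^{-1}\xi\rangle|^2\le\|f\|_\infty^2\,\langle h\xi'|\sT(1/F)|h\xi'\rangle\,\langle h^{-1}\xi|\sT(F)|h^{-1}\xi\rangle .
\]
By \eqref{eq:mgf}, $\sT(1/F)=h^{-2}$, so the first inner product equals $1$. The second is at most $e^{(x+x^2-2t)R}\le e^{11t^2R}$.

(2) For imaginary $t$, unitary invariance gives $h\sT(p)h^{-1}=\sT(p_t)$ with $p_t(v)=p(e^{-tQ}|v\rangle\langle v|e^{tQ})$. Both sides are entire in $t$, so this also holds for real $t$. In a suitable orthonormal basis of a plane containing $\psi$ and $v$, the matrix $e^{-tQ}|v\rangle\langle v|e^{tQ}$ has trace one and complex Bloch vector $\mathbf a+i\mathbf b$, where
\[
 \mathbf a=\bigl(2\sqrt{u(1-u)}\cosh t,\ 0,\ 1-2u\bigr),\qquad \mathbf b=\bigl(0,\ 2\sqrt{u(1-u)}\sinh t,\ 0\bigr).
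\]
Here $\mathbf a\perp\mathbf b$ and $|\mathbf a|^2-|\mathbf b|^2=1$. So $\mathbf a+i\mathbf b$ is the value at $\vartheta=i\eta$ of a great circle $\mathbf e_1\cos\vartheta+\mathbf e_2\sin\vartheta$, with $0\le\eta\le\sinh\eta=|\mathbf b|\le3t\sqrt u$. Along this circle $p$ is a trigonometric polynomial of degree at most $k$, bounded by $\|p\|_\infty$ for real $\vartheta$. The maximum principle gives $|p_t(v)|\le e^{k\eta}\|p\|_\infty\le e^{3kt\sqrt u}\|p\|_\infty$.

Now use $2\sqrt u\le\eps+u/\eps$, and apply \eqref{eq:mgf} with $x=3kt/(m\eps)\le\frac12$:
\[
 \|\sT(p_t)\xi\|^2\le\langle\xi|\sT(|p_t|^2)|\xi\rangle\le e^{3kt\eps+2xR}\|p\|_\infty^2\le e^{6kt\eps}\|p\|_\infty^2 .\qedhere
\]
\end{proof}

\begin{proposition}[PGM upper bound]\label{prop:upper}
Let $\eps\le1$, $L\ge1$ and $n\eps^2\ge400(D+L+\Lambda)$. Then $\mb P^w_{\rho,n}\bigl[\frac12\|\sigma-\rho\|_1\ge\eps\bigr]\le\delta$ for every $w\in\mc W_\omega$ and every $\rho$.
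\end{proposition}
\begin{proof}
Take $t=8L/(n\eps^2)\le\frac18$ and $\gamma=3t\eps=24K/n\le\frac12$. Then $6Kt\le n\eps$. Since $n\ge400K^2/\omega(K)$ and $\omega(k)/k$ is nonincreasing,
\begin{equation}\label{eq:budget}
 3nt^2\eps^2=\frac{192K^2}n\le\frac{\omega(K)}2,\qquad \omega(k)\ge16\gamma k\quad(1\le k\le K).
\end{equation}
Put $k_j=2^{-j}K$, and let $j_*$ be the least $j\ge0$ with $\gamma k_j\le1$. Then $k_{j_*}\ge1$, because $K\ge1$ and $\gamma\le\frac12$. Let $p_j$ be the polynomial of degree at most $k_j$ from Definition~\ref{def:class}, and write
\[
 w-1=(w-p_0)+\sum_{j<j_*}(p_j-p_{j+1})+(p_{j_*}-1).
\]
Apply Lemma~\ref{lem:weighted}(1) to the first term and Lemma~\ref{lem:weighted}(2) to the others. By \eqref{eq:budget}, $\|p_j-p_{j+1}\|_\infty\le2e^{-8\gamma k_j}$. For $Y=\sT(w)-\mathbf 1$ we obtain
\[
 \|hYh^{-1}\Pi\|\le e^{-\omega(K)/2}+2\sum_{j<j_*}e^{-7\gamma k_j}+e\bigl(e^{-4}+\tfrac1{100}\bigr)\le\frac14 ,
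\]
since $\omega\ge4$ and $\gamma k_j>2^{j_*-1-j}$ for $j<j_*$.

Let $G=e^{t\min(\sN,R)}$. Then $G\le h$, $G\le e^{tR}$ and $G^{-1}=h^{-1}\Pi+e^{-tR}(\mathbf 1-\Pi)$. Therefore
\[
 \|GYG^{-1}\|\le\|hYh^{-1}\Pi\|+\|Y\|\le\tfrac12 ,
\]
and the binomial series gives $\|G\,\sT(w)^{-1/2}G^{-1}\|\le\sqrt2$. Put $\chi=\sT(w)^{-1/2}\Psi$. Since $\sN\Psi=(D-1)\Psi$ and $D\le R/2$,
\[
 \|(\mathbf 1-\Pi)\chi\|^2\le e^{-2tR}\|G\chi\|^2\le2e^{-2t(R-D)}\le2e^{-4L}.
\]
On the other hand, \eqref{eq:mgf} with $x=\frac12$ and $\|\chi\|^2\le2$ give
\[
 \langle\Pi\chi|\sT(\mathbf 1_{u\ge\eps^2})|\Pi\chi\rangle\le2e^{-m\eps^2/2+3R/4}\le2e^{-n\eps^2/8}\le2e^{-4L}.
\]
By Lemma~\ref{lem:purify}, the failure probability is at most $\frac32\langle\chi|\sT(\mathbf 1_{u\ge\eps^2})|\chi\rangle\le12e^{-4L}\le\delta$.
\end{proof}

\subsection{Lower bound}

\begin{proposition}[PGM lower bound]\label{prop:lower}
Let $c=10^{-9}$, $\eps\le\frac1{400}$ and $L\ge15$, and suppose that $c\Lambda\ge2(D+L)$. For $n=\lceil c\Lambda/\eps^2\rceil$ there is a $w\in\mc W_\omega$ such that the average of $\mb P^w_{\rho,n}\bigl[\frac12\|\sigma-\rho\|_1\ge\eps\bigr]$, over $\rho$ drawn from the prior proportional to $w\,d\mu$, exceeds $\delta$.
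\end{proposition}
\begin{proof}
The hypotheses imply $n\eps^2\ge2(D+L)$, $m\le2cK^2/\omega(K)$ and $\omega(K)\le K/2$.

\emph{The weights.} Let $X$ be diagonal, with $\lfloor d/2\rfloor$ entries equal to $1$ and the others equal to $-1$. Put $\theta=10^{-4}K/m\le\eps$, $g=e^{i\theta X}$ and $a=e^{-m\theta^2-2\omega(K)}$. For $\varphi\in[0,2\pi]$ define
\[
 f(\sigma)=\det(g)^{-d}\,(\cos\theta-i\sin\theta\,\Tr X\sigma)^{-m},\qquad w_\varphi=1-a\operatorname{Re}(e^{i\varphi}f).
\]
We check that $w_\varphi\in\mc W_\omega$. Since $\|f\|_\infty\le(\cos\theta)^{-m}\le e^{m\theta^2}$, we have $\|w_\varphi-1\|_\infty\le e^{-2\omega(K)}<\frac1{100}$. For $k\le K$ the constant polynomial $1$ therefore suffices.

For $k>K$, note that $z\mapsto(\cos\theta-iz\sin\theta)^{-m}$ is holomorphic on $|z|\le e$ and is bounded there by $e^{4m\theta}\le e^{K/2}$. On $[-1,1]$ it thus differs from its Taylor polynomial of degree $\lfloor k\rfloor$ by at most $2e^{K/2-k}\le2e^{-k/2}$. This is enough, because $a\le\frac12$ and $\omega(k)\le k\omega(K)/K\le k/2$.

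\emph{The rotations.} Lemma~\ref{lem:power} gives $\sT(f)=\mathsf U:=(g\otimes\mathbf 1)^{\otimes n}$, which is unitary. Hence
\[
 \sT(w_\varphi)^{-1/2}=\sum_{j\in\mb Z}b_je^{ij\varphi}\,\mathsf U^j ,
\]
where $b_j$ are the Fourier coefficients of $(1-a\cos\vartheta)^{-1/2}$. Every term of the binomial series of this function has nonnegative Fourier coefficients, and the $p$th term shows that $b_p\ge(a/4)^p$. The vector $(g^j\otimes\mathbf 1)\psi$ purifies $g^j\rho g^{-j}$. Use $w_\varphi\ge\frac12$ in Lemma~\ref{lem:purify} and average over uniform $\varphi$, which removes the cross terms:
\begin{equation}\label{eq:mixture}
 \mb E_\varphi\,\mb P^{w_\varphi}_{\rho,n}(A)\ge\frac12\sum_{j\in\mb Z}b_j^2\;\mb P^1_{g^j\rho g^{-j},\,n}(A).
\end{equation}

\emph{The failure probability.} Let $p=\lceil500\eps/\theta\rceil$, so that $500\eps\le p\theta\le501\eps\le\pi/2$, and put $\rho'=g^p\rho g^{-p}$. By Lemma~\ref{lem:comm}, the set $\mc G=\{\rho:\|[X,\rho]\|_1\ge\frac1{60}\}$ has $\mu(\mc G)\ge\frac1{120}$. For $\rho\in\mc G$,
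\[
 \tfrac12\|\rho'-\rho\|_1=\tfrac12\sin(p\theta)\,\|[X,\rho]\|_1\ge2\eps .
\]
Differentiating the identity in \eqref{eq:mgf} at $x=0$ gives $\langle\Psi|\sT(u)|\Psi\rangle=(D-1)/m\le\eps^2/2$. By Markov's inequality, the invariant PGM is within $\eps$ of its input state with probability at least $\frac12$. On the input $\rho'$, such an outcome is at distance at least $\eps$ from $\rho$.

Keep only $j=p$ in \eqref{eq:mixture}. The normalized prior has density at least $\frac13$, so for some $\varphi$ the averaged failure probability is at least $(a/4)^{2p}/1440$. Finally,
\[
 2p\log\frac4a\le\frac{1002\,\eps}\theta\bigl(m\theta^2+3\omega(K)\bigr)\le0.11L+0.07L\le\frac L2 ,
\]
and $e^{-L/2}/1440>e^{-L}$ for $L\ge15$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sample}]
The upper bound is Proposition~\ref{prop:upper}. If $10^{-9}\Lambda\ge2(d^2+L)$, then Proposition~\ref{prop:lower} gives the lower bound together with its averaged form.

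Otherwise $\Lambda=O(d^2+L)$, and we use two bounds that hold for every protocol when $\eps$ and $\delta$ are below universal constants. First, worst-case tomography to trace distance $\eps$ needs $\Omega(d^2/\eps^2)$ copies \cite{Haah}. Second, such a protocol distinguishes two pure states at trace distance $2\eps$ with error at most $\delta$. The Helstrom bound then gives $\delta\ge\frac14(1-4\eps^2)^n$, so $n=\Omega(L/\eps^2)$.
\end{proof}

\appendix

\section{Small values of holomorphic functions}

The following is a form of Cartan's estimate \cite[Lecture 11]{Levin}. We include a proof.

\begin{lemma}\label{lem:cartan}
Let $\Phi$ be holomorphic with $|\Phi|\le1$ on the open polydisc of radius $4$ in $\mb C^3$. Suppose that $|\Phi(z^*)|\ge e^{-\ell}$ for some $\ell\ge1$ and some $z^*$ in the closed unit polydisc. Then for $s\ge1$, the set $\{x\in[-1,1]^3:|\Phi(x)|<e^{-s^3\ell}\}$ has volume at most $Ce^{-s/14}$, where $C$ is universal.
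\end{lemma}
\begin{proof}
First let $\Phi$ be a function of one variable. Let $z_1,\dots,z_N$ be its zeros in $|z|<2$, and write $\Phi=g\prod_jb_j$ with the Blaschke factors $b_j(z)=4(z-z_j)/(16-\bar z_jz)$. The maximum principle gives $|g|\le1$. Since $|b_j(z^*)|\le\frac67$, we have $N\le7\ell$ and $|g(z^*)|\ge e^{-\ell}$. Harnack's inequality for $-\log|g|$ on $|z|<2$ gives $|g|\ge e^{-9\ell}$ on $[-1,1]$. On that interval also $|x-z_j|/5\le|b_j(x)|\le1$. If $N\ge1$, the arithmetic--geometric mean inequality yields
\[
 \int_{-1}^1|\Phi|^{-1/(14\ell)}dx\le e\int_{-1}^1\prod_j|b_j|^{-1/(2N)}dx\le\frac eN\sum_j\int_{-1}^1\Bigl(\frac5{|x-z_j|}\Bigr)^{1/2}dx\le C .
\]
If $N=0$, the integral is at most $2e$. By Markov's inequality, $|\Phi|\ge e^{-s\ell}$ outside a subset of $[-1,1]$ of length at most $Ce^{-s/14}$.

In three variables, apply this successively to $\Phi(\cdot,z_2^*,z_3^*)$, $\Phi(x_1,\cdot,z_3^*)$ and $\Phi(x_1,x_2,\cdot)$, with $\ell$, $s\ell$ and $s^2\ell$ respectively, and use Fubini's theorem.
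\end{proof}

\section{Commutators with a Hilbert--Schmidt random state}

\begin{lemma}\label{lem:comm}
For the matrix $X$ in the proof of Proposition~\ref{prop:lower}, $\mu\bigl\{\rho:\|[X,\rho]\|_1\ge\frac1{60}\bigr\}\ge\frac1{120}$.
\end{lemma}
\begin{proof}
The standard moments of $\rho=\Gamma(v)$ (see \cite{ZS}) are
\[
 \mb E|\rho_{ij}|^2=\frac1{d(d^2+1)}\quad(i\ne j),\qquad \mb E\Tr\rho^3=\frac{5d^2+1}{(d^2+1)(d^2+2)}\le\frac5{d^2}.
\]
For $A=[X,\rho]$ they give
\[
 \mb E\|A\|_2^2=\frac{8\lfloor d/2\rfloor\lceil d/2\rceil}{d(d^2+1)}\ge\frac6{5d},\qquad \mb E\|A\|_3^3\le\frac{40}{d^2}.
\]
By the Cauchy--Schwarz inequality, $(\mb E\|A\|_2^2)^2\le\mb E\|A\|_1\cdot\mb E\|A\|_3^3$, so $\mb E\|A\|_1\ge\frac1{30}$. Since $\|A\|_1\le2$, the claim follows.
\end{proof}

\end{document}
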